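# The Load Duration Curves That Decentralized Storage Can Produce: An Exact Characterization for a Constrained Mean Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a power grid in which many price-taking batteries, limited in energy and in power, respond to a spot price that increases with total demand. Net demand is bounded but otherwise arbitrary, and electricity is billed by volume. We determine exactly which long-run joint laws of demand before and after storage occur in equilibrium under common noise, as the demand process varies. We do this for each single technology, with wear and (for nonnegative prices) losses, and for the class of all heterogeneous lossless fleets.

For lossless fleets we deduce three results. We identify all the smooth risk criteria that storage is guaranteed to reduce. With a linear price and log-concave demand, the expected excess of demand over any level can grow by at most the sharp factor $\sqrt{e/2}$. With nonnegative storage costs and a price rule through the origin whose slope varies by a factor $M$, the worst price of anarchy is of order $\sqrt M$. Finally, we find the sharp factor by which the unconstrained linear quadratic model, with one group and no demand charge, can widen the long-run price range.

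**Keywords:** smart grid, optimal storage, extended mean field games, common noise, stochastic orders, price of anarchy

## 1 Introduction

Batteries are expected to flatten the demand that generators must serve. This effect is usually read off the load duration curve, that is, the distribution of demand over a long period. When demand is known in advance, the curve does become flatter. Under uncertainty a battery also buys as a precaution, and it may later release that energy when nobody needs it. The effect of many such decisions on the curve is much less clear.

Alasseur, Ben Tahar and Matoussi [1] model this situation as an extended mean field game with common noise. They solve a linear quadratic version without storage constraints. In their main simulations, peak prices fall, off-peak prices rise and the price of anarchy is close to one. They leave open how physical constraints affect these findings.

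**The constrained game.** We restore the limits on energy and power. The state then contains the charge of every type of battery, and no formula for the equilibrium is known. We show that its possible effects on the load duration curve can nevertheless be described completely.

**Literature review.** Whether profitable speculation stabilizes prices is an old question [6]. Hart and Kreps [7] showed by example that competitive storage can destabilize them. Without uncertainty, smoothing is a majorization property that goes back to Veinott [14]. Cruise, Flatley and Zachary [4] study competing constrained stores in that deterministic setting. The shadow price of stored energy, which guides our construction, is classical [4, 5].

For random demand, the closest works are those of Biggar and Hesamzadeh [3], on the theory of storage and price duration curves, and of Shen, Ilic and Parsons [12]. The latter compute post-storage duration curves for one technology and exhibit the precautionary effect. We know of no earlier description of the set of attainable curves. The prices of anarchy in [2, 8] measure market power, whereas ours is the ratio of total bills used in [1].

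We use Strassen's coupling theorem [13], the potential argument of [11], and a comparison with exponential tails in the manner of [10]. The combination of increasing convex and increasing concave orders also appears in decision theory [9].

**Main contributions.** The main result is a realization theorem. For bounded demand and a volumetric tariff, long-run equilibria satisfy energy balance and two families of linear inequalities. *Every* law that satisfies these conditions, and the power limits, occurs in equilibrium for some demand process driven by one Brownian motion (Theorems 3.1 and 3.2). The construction values the energy left at the horizon at a random price.

Worst-case questions about lossless fleets thus become linear programs. This yields:

- the exact class of smooth criteria that storage always reduces (Corollary 3.6);
- the sharp bound $\sqrt{e/2}\approx1.166$ on the growth of expected excess demand, for a linear price and log-concave demand (Theorem 4.1);
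- the order $\sqrt M$ of the worst price of anarchy, for nonnegative costs and rules with $p(0)=0$ and slopes in $[1,M]$ (Theorem 5.3).

We also show that a quadratic penalty does not reproduce the effect of a capacity limit. With one group and no demand charge, the model of [1] can widen the long-run price range by a sharp factor that approaches $3$ as the usage cost vanishes (Theorem 4.2).

**Structure of the paper.** Section 2 sets up the game and Section 3 proves the characterization. Section 4 treats linear prices. Section 5 discusses the common noise, the tariff and the central planner.

## 2 The power grid model

We work with a filtration $\mathbb F$ and a subfiltration $\mathbb F^0$, the common noise, both satisfying the usual conditions. We write $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal F^0_t]$. There are $\Gamma$ groups of nodes, with weights $\pi^\gamma>0$ summing to one. A node of group $\gamma$ has net production $Q^\gamma$, and the rest of the world has the $\mathbb F^0$-progressive net production $Q^0$. These processes are square integrable.

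A *technology* consists of a capacity $S_{\max}>0$, a compact interval $U$ of charging rates with $0$ in its interior, an efficiency $\eta\in(0,1]$ and a wear cost $L$. Each group has one, and we omit the index $\gamma$ when possible. A progressive $U$-valued control $\alpha$ is *admissible* if
$$S_t=s_0+\int_0^t j(\alpha_u)\,du\in[0,S_{\max}],\qquad j(a):=\eta a_+-a_- .$$
A *fleet* is a list of weights and technologies. It is *lossless* if every $\eta$ equals $1$. A battery is *ideal* if $\eta=1$ and $L=0$.

### 2.1 Electricity spot price

Demand before storage, demand after storage and the spot price are
$$D=-Q^0-\sum_\gamma\pi^\gamma\bar Q^\gamma,\qquad X=D+\sum_\gamma\pi^\gamma\bar\alpha^\gamma,\qquad P=p(X).$$

**Assumption 2.1.** The process $D$ takes values in a fixed interval $I=[x_-,x_+]$. The function $p:\mathbb R\to\mathbb R$ is continuous and strictly increasing. If the fleet has losses, then $p\ge0$ on $I+\sum_\gamma\pi^\gamma U^\gamma$.

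### 2.2 Cost functions

Given the price, a node of group $\gamma$ minimizes
$$J^\gamma(\alpha;P)=\mathbb E\Big[\int_0^T\big(P_t(\alpha_t-Q^\gamma_t)+L^\gamma(\alpha_t)\big)dt+g^\gamma(S_T)\Big].$$
The demand charge of [1] is added in Section 5.2.

**Assumption 2.2.** Each $L$ is convex and $C^1$, with $L(0)=L'(0)=0$. Each terminal cost $g$ is $\mathcal F_T$-measurable, integrable, convex in $s$ and $v$-Lipschitz in $s$, for some constant $v$.

### 2.3 Optimality criteria

An *equilibrium* is a family of admissible controls, each optimal at the price that the family generates. The *central planner* minimizes the total cost
$$J^C=\mathbb E\int_0^TX_tp(X_t)\,dt+\sum_\gamma\pi^\gamma\,\mathbb E\Big[\int_0^TL^\gamma(\alpha^\gamma_t)dt+g^\gamma(S^\gamma_T)\Big].$$
Let $\Phi$ be the same functional with $xp(x)$ replaced by $V(x)=\int_0^xp$.

**Proposition 2.3.** *All equilibria have the same $X$. For a lossless fleet, equilibria exist and are the minimizers of $\Phi$.*

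**Proof.** Given two equilibria, add their optimality inequalities and sum over the groups. This gives $\mathbb E\int(p(X)-p(X'))(X-X')dt\le0$, so $X=X'$.

In the lossless case, $\Phi$ is convex and continuous on a closed, bounded, convex subset of $L^2$, so it has a minimizer. Linearizing its differentiable term $\mathbb E\int V(X)dt$ shows that minimality is equivalent to optimality of each $\alpha^\gamma$ at the price $p(X)$. ∎

**Definition 2.4 (Long-run law).** The *occupation law* of an equilibrium is the law of $(D_t,X_t)$ under $\mathbb P\otimes dt/T$. A *long-run law* of a fleet is a weak limit of occupation laws along horizons $T_n\to\infty$. The fleet, $p$, $I$ and $v$ are fixed along the sequence, while the other data may vary.

The two marginals of a long-run law are the load duration curves without and with storage. We write $z=(d,x)$ for a point of the plane.

## 3 Characterization of the long-run laws

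The marginal value of stored energy implied by an action $a$ at price $P$ is
$$y(P,a)=\begin{cases}(P+L'(a))/\eta,&a>0,\\ P+L'(a),&a\le0.\end{cases}$$
For $z=(d,x)$ we abbreviate $y(z)=y(p(x),x-d)$ and $j(z)=j(x-d)$.

**Theorem 3.1 (One technology).** *Fix a technology and consider the games with $\Gamma=1$ and $\mathbb F=\mathbb F^0$. A probability $m$ on $I\times\mathbb R$ is a long-run law if and only if $x-d\in U$ $m$-a.s. and, for all $k\in\mathbb R$,*
$$\int j\,dm=0,\qquad\int(y-k)_+\,j\,dm\le0,\qquad\int(k-y)_+\,j\,dm\ge0.\tag{3.1}$$
*Each such law is obtained from a single demand process on $[0,\infty)$, adapted to one Brownian motion, with an initially empty battery and random linear terminal costs.*

**Theorem 3.2 (All lossless fleets).** *A probability $m$ is a long-run law of some lossless fleet if and only if it is carried by $I\times I$ and, for all $k\in\mathbb R$,*
$$\int(x-d)\,dm=0,\quad\int(p(x)-k)_+(x-d)\,dm\le0,\quad\int(k-p(x))_+(x-d)\,dm\ge0.\tag{3.2}$$
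*One ideal technology, with $U=[-|I|,|I|]$ and any capacity, produces all these laws.*

We denote this set of laws by $\mathcal M$. Conditions (3.2) say that the fleet's trades balance, and that they would make no loss if they were settled under any price floor or any price cap.

### 3.1 Necessary conditions

**Lemma 3.3.** *Let $\alpha$ be admissible, $Y$ a bounded progressive process and $k\in\mathbb R$. There is an admissible $\beta$, with $\beta_t\in\{0,\alpha_t\}$, such that*
$$\int_0^TY_t\big(j(\alpha_t)-j(\beta_t)\big)dt\ge\int_0^T(Y_t-k)_+\,j(\alpha_t)\,dt-|k|S_{\max}.$$
*The same holds, for another such $\beta$, with $(Y_t-k)_+$ replaced by $-(k-Y_t)_+$.*

**Proof.** We cancel the purchases made when $Y>k$, and we cancel the following sales until the deficit is repaid. Write $j_t=j(\alpha_t)$ and set
$$w_t=\int_0^t\big((j_u)_+1_{\{Y_u>k\}}-(j_u)_-\big)du,\qquad F_t=w_t-\min_{u\le t}w_u .$$
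The process $F$ is absolutely continuous. Almost everywhere, $F'=w'$ on $\{F>0\}$ and $F'=0\ge w'$ on $\{F=0\}$. Hence $F'=j\,1_H$, where
$$H=\{j>0,\ Y>k\}\cup\{j<0,\ F>0\}.$$
Let $\beta=\alpha1_{H^c}$, whose storage level is $S-F$. Since $w'\le j$, we have $0\le F_t\le\max_{u\le t}(S_t-S_u)\le S_t$. So $\beta$ is admissible.

On $\{Y>k\}$ we have $j(\beta)\le0$, so $(Y-k)_+F'\ge(Y-k)_+j$. Moreover $(Y\wedge k)F'\ge kF'$, because $F'>0$ only where $Y>k$. Adding and integrating gives the first claim, as $0\le F_T\le S_{\max}$.

For the second claim, apply the same construction to $(-j,\,S_{\max}-S,\,-Y,\,-k)$. ∎

**Proposition 3.4.** *Let $\alpha$ be optimal at a bounded price $P$, and let $Y_t=y(P_t,\alpha_t)$. For every $k$,*
$$\mathbb E\int_0^T(Y_t-k)_+j(\alpha_t)dt\le(|k|+v)S_{\max},\qquad\mathbb E\int_0^T(k-Y_t)_+j(\alpha_t)dt\ge-(|k|+v)S_{\max}.$$

**Proof.** Take either $\beta$ from Lemma 3.3. The control $(1-\varepsilon)\alpha+\varepsilon\beta$ is admissible, because $j$ is positively homogeneous. Its terminal cost exceeds that of $\alpha$ by at most $\varepsilon vS_{\max}$. Letting $\varepsilon\downarrow0$ in the optimality inequality gives
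$$\mathbb E\int_0^T(P+L'(\alpha))(\alpha-\beta)\,dt\le vS_{\max}.$$
The integrand equals $Y(j(\alpha)-j(\beta))$, so the lemma concludes the proof. ∎

**Necessity in Theorem 3.1.** Here $\alpha=X-D$ and $|\int_0^Tj(\alpha)dt|\le S_{\max}$. The integrands in (3.1) are continuous, since $j$ vanishes where $y$ jumps. Divide by $T$ and pass to the limit in Proposition 3.4.

**Necessity in Theorem 3.2.** In each group, $Y-P=L'(\alpha)$ has the sign of $\alpha$. Therefore
$$(P-k)_+\alpha\le(Y-k)_+\alpha,\qquad(k-P)_+\alpha\ge(k-Y)_+\alpha.$$
Condition on $\mathcal F^0_t$, sum over the groups, divide by $T$ and pass to the limit. This gives (3.2). The choices $k=p(x_+)$ and $k=p(x_-)$ then force $x\in I$. ∎

### 3.2 Realization of the admissible laws

We prove sufficiency in Theorem 3.1. Sufficiency in Theorem 3.2 is the case of an ideal battery.

We use the following theorem of Strassen [13]. If $\mu,\nu$ are compactly supported laws on $\mathbb R$ with $\int(y-k)_+d\mu\le\int(y-k)_+d\nu$ for all $k$, then there is a pair $(\xi,\xi')$ with marginals $\mu,\nu$ and $\mathbb E[\xi'\mid\xi]\ge\xi$.

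Let $m$ satisfy the conditions of Theorem 3.1.

**Step 1: range of the marginal values.** Where $j>0$ we have $y\ge p(x)\ge p(x_-)$. Where $j<0$ we have $y\le p(x)\le p(x_+)$. The second condition in (3.1) at $k=p(x_+)$ then gives $y\le p(x_+)$ on $\{j>0\}$. The third at $k=p(x_-)$ gives $y\ge p(x_-)$ on $\{j<0\}$. Thus $y\in p(I)$ $m$-a.s.

**Step 2: a chain of purchases and sales.** Let $w=\int j_+dm=\int j_-dm$. If $w=0$, only the frozen states of Step 4 are needed. Otherwise put $\mu=j_+m/w$ and $\nu=j_-m/w$.

Apply Strassen's theorem to the laws of $y$ under $(\mu,\nu)$, and to the laws of $-y$ under $(\nu,\mu)$. Disintegrating along $y$ gives kernels $q^\pm$ with
$$\mu q^+=\nu,\quad\int y\,dq^+(z,\cdot)\ge y(z)\quad\mu\text{-a.s.},$$
$$\nu q^-=\mu,\quad\int y\,dq^-(z,\cdot)\le y(z)\quad\nu\text{-a.s.}$$
Let $Z_0,Z_0',Z_1,Z_1',\dots$ be the Markov chain that uses $q^+$ and $q^-$ alternately. Define a process $\tilde Z_t$ that visits these states in order and stays in a state $z$ for the time $S_{\max}/|j(z)|$. These times are bounded below by a positive constant.

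**Step 3: choice of the initial law.** First let $Z_0\sim\mu$, so that $(Z_n,Z_n')$ is stationary. For bounded Borel $\psi$, put
$$\xi_n(\psi)=S_{\max}\Big(\frac{\psi(Z_n)}{|j(Z_n)|}+\frac{\psi(Z_n')}{|j(Z'_n)|}\Big).$$
This variable is integrable, with mean $(S_{\max}/w)\int_{\{j\ne0\}}\psi\,dm$. By Birkhoff's theorem, its Cesàro averages converge a.s. and in $L^1$ to a shift-invariant variable $\Lambda(\psi)$. We have $0<\Lambda(1)<\infty$, and therefore
$$\frac1T\int_0^T\psi(\tilde Z_t)\,dt\to\frac{\Lambda(\psi)}{\Lambda(1)}\quad\text{a.s.}$$

The chain need not be ergodic, so we correct its initial law. Let $h(z)=\mathbb E[\Lambda(1)\mid Z_0=z]$. By invariance and the Markov property, $h(Z_n)$ is the conditional expectation of $\Lambda(1)$ given the chain up to $Z_n$. It thus converges to $\Lambda(1)$ in $L^1$. By stationarity, $\mathbb E|h(Z_n)-\Lambda(1)|$ does not depend on $n$. Hence $\Lambda(1)=h(Z_0)$.

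Now start the chain from $\tilde\mu=h\mu/\int h\,d\mu$. This multiplies its law by the density $\Lambda(1)/\mathbb E\Lambda(1)$. The expected time average of $\psi$ then converges to
$$\frac{\mathbb E\Lambda(\psi)}{\mathbb E\Lambda(1)}=\int\psi\,dm(\cdot\mid j\neq0).$$

**Step 4: the demand process.** Draw $Z_0$ from $1_{\{j=0\}}m+m(j\ne0)\tilde\mu$. If $j(Z_0)=0$, the state is frozen forever. Otherwise it follows the chain.

Before the $n$-th state is entered, $n\ge1$, insert an idle phase of length $2^{-n}$. Generate that state as a Borel function of the preceding state, if any, and of the normalized Brownian increment over the idle phase. All phases begin at stopping times, and the strong Markov property gives the chain the required law. Define:

- while the state $z=(d,x)$ is occupied, $D=d$, $X=x$, $\alpha=x-d$ and $Y=y(z)$;
- during an idle phase, $Y_t=\mathbb E[y(\text{next state})\mid\mathcal F_t]$, $\alpha=0$ and $D=X=p^{-1}(Y)$.

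By Step 1, $D\in I$. Set $P=p(X)$, $Q^0=-D$, $Q^1=0$, $s_0=0$ and $g(s)=Y_T(S_{\max}-s)$.

The battery fills exactly in each state $Z_n$ and empties exactly in each state $Z_n'$, so $\alpha$ is admissible. The total idle time is at most $1$. By Step 3, the occupation laws converge to $m$.

**Step 5: optimality.** On $[0,T]$ we can write
$$Y_t=\mathcal N_t+\sum_{\sigma\le t}\Delta_\sigma,$$
where $\mathcal N$ is a bounded continuous martingale. The sum runs over the starting times $\sigma>0$ of idle phases, whose number is bounded. By Step 2, $\Delta_\sigma\ge0$ when $S_\sigma=S_{\max}$, and $\Delta_\sigma\le0$ when $S_\sigma=0$. No other case occurs.

For any admissible $\alpha'$, with storage level $S'$, integration by parts gives
$$J(\alpha';P)=\mathbb E\int_0^T\big[P\alpha'+L(\alpha')-Yj(\alpha')\big]dt-\mathbb E\sum_{\sigma\le T}\Delta_\sigma S'_\sigma+S_{\max}\mathbb EY_T.$$
The second term is minimal for $S'=S$.

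The bracket is convex in $\alpha'$, because $j$ is concave and $Y\ge0$ when $\eta<1$. When $\alpha_t\ne0$, its derivative vanishes at $\alpha_t$ by the definition of $y$. When $\alpha_t=0$, we have $P_t=Y_t$ and the bracket is nonnegative. So $\alpha$ minimizes the first term as well, and it is an equilibrium. ∎

By Proposition 2.3, these data admit no other equilibrium demand.

### 3.3 Duration curves and risk criteria

Let $\mathcal K$ be the cone of functions on $p(I)$ that are the sum of a continuous nondecreasing convex function and a continuous nondecreasing concave function.

This cone is closed for the uniform norm. Indeed, the increments of each summand are bounded by those of the sum, so the Arzelà–Ascoli theorem applies. It is the closed convex cone generated by the constants and the functions $(y-k)_+$ and $-(k-y)_+$. Hence (3.2) is equivalent to
$$\int f(p(x))(x-d)\,dm\le0\quad\text{for all }f\in\mathcal K.\tag{3.3}$$

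**Corollary 3.5 (Duration curves).** *Two nondecreasing functions $d(\cdot),x(\cdot):(0,1)\to I$ are the quantile functions of the marginals of some $m\in\mathcal M$ if and only if*
$$\int_0^1f(p(x(u)))\,(x(u)-d(u))\,du\le0\quad\text{for all }f\in\mathcal K.$$
*If $\rho$ is a law on $I$ and $\varphi\in C(I)$, the maximum of $\int\varphi(x)dm$ over the laws $m\in\mathcal M$ with first marginal $\rho$ equals*
$$\inf_{f\in\mathcal K}\int\max_{x\in I}\big[\varphi(x)-f(p(x))(x-d)\big]\rho(\mathrm d d).$$

**Proof.** Each $f\circ p$ is nondecreasing. For given marginals, the comonotone coupling therefore minimizes the left side of (3.3), for all $f$ at once. This proves the first claim.

The second follows from the minimax theorem, applied to the cone $\mathcal K$ and the compact convex set of laws on $I\times I$ with first marginal $\rho$. ∎

**Corollary 3.6 (Risk criteria).** *Let $\varphi\in C^1(I)$. Then $\int\varphi(x)dm\le\int\varphi(d)dm$ for all $m\in\mathcal M$ if and only if $\varphi'\circ p^{-1}\in\mathcal K$.*

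*If $\varphi\in C^2$, $p\in C^1$ and $p'>0$, this means that $\chi=\varphi''/p'$ satisfies*
$$\operatorname{Var}_I(\chi)\le\chi(x_-)+\chi(x_+),$$
*where $\operatorname{Var}_I$ denotes total variation.*

**Proof.** Put $f=\varphi'\circ p^{-1}$. If $f\in\mathcal K$, then $\varphi$ is convex. So $\varphi(x)-\varphi(d)\le f(p(x))(x-d)$, and (3.3) applies.

If $f\notin\mathcal K$, the Hahn–Banach theorem gives a signed measure $\zeta$ on $p(I)$ that is nonpositive on $\mathcal K$ and has $\int f\,d\zeta>0$. A slight affine contraction of $p(I)$ towards its midpoint preserves both properties. We may thus assume that $\zeta$ is supported in the interior, and that $|\zeta|$ is a probability.

Let $m_\varepsilon$ be the image of $|\zeta|$ under
$$y\mapsto\Big(p^{-1}(y)-\varepsilon\frac{d\zeta}{d|\zeta|}(y),\ p^{-1}(y)\Big).$$
For small $\varepsilon$, it is carried by $I\times I$ and satisfies (3.3). So it belongs to $\mathcal M$, and
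$$\int(\varphi(x)-\varphi(d))\,dm_\varepsilon=\varepsilon\int f\,d\zeta+o(\varepsilon)>0.$$

In the smooth case $f'\circ p=\chi$. So $f\in\mathcal K$ means that $\chi$ is the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing one. Such a sum satisfies the stated bound. Conversely, let $\chi^\pm$ be the positive and negative variations of $\chi$ from $x_-$, and write $\chi=\chi^++(\chi(x_-)-\chi^-)$. The bound says exactly that the second term is nonnegative. ∎

For example, let $p$ be linear, $c$ interior to $I$ and $q>1$. Storage always reduces the mean of $|x-c|^q$ if and only if $q\ge2$. Taking $\varphi(x)=xp(x)$ identifies the smooth price rules for which storage can never raise the total bill.

**Remark 3.7 (Finitely many players).** Consider an open-loop Nash equilibrium of the $N$-player game, in which the price depends on the empirical mean of the net injections. Assume lossless technologies from a fixed finite list, bounded $Q^i$ and a Lipschitz $p$.

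Let a node deviate to the control $\beta$ of Lemma 3.3, with $Y$ equal to the equilibrium price. Its wear cost does not increase. The price changes only where $\beta=0$, by $O(1/N)$, and this affects the node only through $Q^i$. So for each $k$ the occupation law satisfies (3.2) up to $O(1/T+1/N)$. The term $1/N$ is absent if all $Q^i$, $i\ge1$, vanish.

## 4 The linear pricing rule

In this section $p(x)=p_0+p_1x$ with $p_1>0$. We may then replace $p(x)$ by $x$ in (3.2).

### 4.1 Sharp bound on the expected excess demand

When $c$ is the available generation capacity, the mean of $(x-c)_+$ is the expected unserved energy per unit of time.

**Theorem 4.1.** *Let $m\in\mathcal M$ have a first marginal with a log-concave density. For every $c$,*
$$\int(x-c)_+\,dm\le\sqrt{e/2}\int(d-c)_+\,dm.$$
*The constant cannot be lowered.*

**Proof. Step 1: upper bound.** Let $\Pi(t)=\int(d-t)_+dm$. If $\Pi(c)=0$, the second condition in (3.2) at level $c$ gives $x\le c$ a.s.

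Otherwise, $\Pi$ is log-concave by Prékopa's theorem. So $\Pi(t)\le\Pi(c)e^{-(t-c)/b}$ for all $t$, with $b=\Pi(c)/m(d>c)$. Set
$$t_*=\tfrac12(1+\log2),\qquad l=c-bt_*,\qquad u=c+b(t_*-1)=l+b\log2 .$$
We claim that, for all $(d,x)$,
$$(x-c)_++\frac{(x-l)_+(d-x)}{2b}\le\frac{(d-l)_+^2}{8b}+\frac{(d-u)_+}2.\tag{4.1}$$
For $x\le c$, this follows from $(x-l)_+(d-x)\le(d-l)_+^2/4$. For $x>c$, maximizing the quadratic in $x$ bounds the left side by
$$\frac{(d-l)^2}{8b}+\frac{d-u}{2}.$$
This settles the case $d\ge l$. For $d<l$, the left side is at most its value at $d=l$, which is negative.

Integrate (4.1). By (3.2), the second term on the left has a nonnegative integral. Also,
$$\int(d-l)_+^2dm=2\int_l^\infty\Pi\le2b\,\Pi(c)e^{t_*}.$$
Hence
$$\int(x-c)_+dm\le\Pi(c)\Big(\frac{e^{t_*}}4+\frac{e^{1-t_*}}2\Big)=\sqrt{e/2}\;\Pi(c).$$

**Step 2: sharpness.** By affine rescaling we may take $I=[-n,n]$. Give $d$ the density $e^{-d}$, whose normalization plays no role below. We define $x$ as a function of $d$, and write $a=x-d$.

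Put $\mu_i=\int_0^nt^ie^{-t}dt$ and $h=\mu_2/(2\mu_1)$. For large $n$, define $u$ by $\int_u^ne^{-t}dt=\mu_1^2/\mu_2$. As $n\to\infty$, we have $h\to1$ and $u\to\log2$. On $[0,n]$ set
$$x=d/2+h1_{\{d>u\}}.$$
These choices give $\int_0^na\,e^{-d}=\int_0^nxa\,e^{-d}=0$.

Moreover, $a\ge0$ when $x\in[h,2h]$ and $a\le0$ otherwise. Subtracting from a convex function $\psi$ its chord over $[h,2h]$, we obtain $\int_0^n\psi(x)a\,e^{-d}\le0$. So this part satisfies the first two conditions in (3.2). Its contribution to the third is zero for $k\le0$. For $k>0$ that contribution equals $\int_0^n(x-k)_+a\,e^{-d}$, which is at least $-C$ for a constant $C$ independent of $n$ and $k$.

On $[-n,0)$ take $a=0$, except on two intervals:

- on $[-n,-n+1]$, $a$ is the positive constant with $\int a\,e^{-d}=1$;
- on $[-2,-1]$, $a$ is the negative constant with $\int a\,e^{-d}=-1$.

Both constants are smaller than $1$ in absolute value. This part buys one unit at levels $x\le-n+2$ and sells it at levels $x\in[-3,-1]$. For $n\ge5$ it satisfies (3.2), and it contributes at least $n-5$ to the third condition when $k\ge0$.

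The whole law thus belongs to $\mathcal M$ for large $n$. With $c=t_*$,
$$\int(x-c)_+e^{-d}\to\tfrac12,\qquad\int(d-c)_+e^{-d}\to(2e)^{-1/2}.$$
The ratio tends to $\sqrt{e/2}$. ∎

### 4.2 The linear quadratic case

Take $\Gamma=1$, $\mathbb F=\mathbb F^0$, no losses and a fixed $s_0$. Remove all constraints, and use the storage costs of [1]:
$$\tfrac{A_2}2s^2+A_1s+\tfrac C2\alpha^2,\qquad g(s)=\tfrac{B_2}2(s-B_1/B_2)^2,\qquad A_2,B_2,C>0.$$
There is no demand charge. Long-run laws are defined as before, with these costs fixed. Write $p(I)=[\lambda_0-r,\lambda_0+r]$ and $\theta=p_1/(p_1+C)$.

**Theorem 4.2.** *Every long-run law of this model satisfies $|p(x)-\lambda_0|\le(1+2\theta)r$ a.s. For every choice of the parameters, the factor $1+2\theta$ is optimal.*

**Proof. Step 1: upper bound.** Let $\lambda=p(D)-\lambda_0$ and $Y=P+C\alpha-\lambda_0$. The first-order condition is
$$dY=(A_2S+A_1)dt+d\mathcal N,\qquad Y_T=-g'(S_T)-\lambda_0,$$
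with $\mathcal N$ a martingale. We also have
$$Y-\lambda=(p_1+C)\alpha,\qquad P-\lambda_0=(1-\theta)\lambda+\theta Y.$$
Set $\kappa=\sqrt{A_2/(p_1+C)}$, $W=(A_2S+A_1)/\kappa$ and $Z=Y+W$. Then
$$dZ=\kappa(Z-\lambda)dt+d\mathcal N,\qquad dW=\kappa(Z-\lambda-W)dt.$$
Dropping the boundary data in the solutions of these equations, define
$$\hat Z_t=\mathbb E\Big[\int_t^T\kappa e^{-\kappa(u-t)}\lambda_u\,du\Bigm|\mathcal F_t\Big],\qquad\hat W_t=\int_0^t\kappa e^{-\kappa(t-u)}(\hat Z_u-\lambda_u)\,du.$$
Comparison with the idle control gives $\mathbb ES_T^2+\mathbb E\int_0^T\alpha^2dt=O(T)$. Therefore
$$\mathbb E\int_0^T|Y-(\hat Z-\hat W)|\,dt\le\frac{2\mathbb E|Z_T|+|W_0|}\kappa=O(\sqrt T).$$
Since $|\hat Z|\le r$ and $|\hat W|\le2r$, the bound follows.

**Step 2: sharpness.** Repeat the following pattern independently, with period $2\tau$. Divide $[0,\tau]$ into $n$ steps of length $\delta<1$. Let $G_i$ be an event of probability $\delta$, determined by the Brownian increment on the $i$-th step. Put $\lambda_t=r$ if every $G_i$ with $i\delta\le t\wedge\tau$ occurs, and $\lambda_t=-r$ otherwise.

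Consider a period that ends before $T$. At a time $t<\tau-\delta$, the value $\lambda=r$ anywhere on $[t+2\delta,2\tau)$ requires an event $G_i$ independent of $\mathcal F_t$. Hence
$$\hat Z_t\le-r+2r(2\kappa\delta+\delta+e^{-\kappa\tau}).$$
With probability $\delta^n$ all the $G_i$ occur, and then $\lambda=r$ throughout the period. On this event, for $t\in[\tau,\tau+\delta]$,
$$\hat W_t\le-2r+o(1),\qquad\hat Z_t\ge r-o(1),$$
where $o(1)$ refers to $\tau\to\infty$ and $\delta\to0$.

Fix $\varepsilon>0$, then fix $\tau$ large and $\delta$ small. The occupation laws are tight, and each limit gives positive mass to $\{p(x)-\lambda_0\ge(1+2\theta)r-\varepsilon\}$. ∎

The quadratic penalty forces a depleted battery to buy even at the highest price. For constrained batteries, the corresponding factor is $1$ by Theorem 3.2.

## 5 Interpretations

### 5.1 The role of the common noise

For comparison, we recall what happens without uncertainty (compare [14]).

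**Proposition 5.1.** *If the fleet is lossless and all data are deterministic, every long-run law satisfies $\int\varphi(x)dm\le\int\varphi(d)dm$ for all convex $\varphi\in C^1(I)$.*

**Proof.** Fix $k$ and an excursion of an optimal $S$ above zero. Within it, purchases at prices above $k$ cannot precede sales at prices at most $k$, on sets of positive measure. Otherwise, cancelling small equal amounts of both would be feasible and strictly profitable.

Let $t_1$ be the essential first time of such a purchase, if there is one, and $t_2$ the end of the excursion. The integral of $1_{\{P>k\}}\alpha$ over the excursion is at most $S_{t_2}-S_{t_1}$. This is nonpositive, except possibly for the last excursion. So $\int_0^T1_{\{P>k\}}\alpha\,dt\le S_{\max}$.

Integrating over $k$ and passing to the limit gives (3.3) for every continuous nondecreasing $f$. Take $f=\varphi'\circ p^{-1}$. ∎

The excess of $\sqrt{e/2}$ over $1$ is therefore due entirely to uncertainty.

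### 5.2 The effect of the bill structure

Take $\Gamma=1$, $\mathbb F=\mathbb F^0$ and $\eta=1$. Add to the running cost the demand charge $\frac K2(\alpha-Q^1)^2$ of [1], with $K>0$.

**Proposition 5.2.**

1. *If $p$ is linear and $Q^1=-\rho D$ with $\rho\in[0,1]$, every long-run law still belongs to $\mathcal M$.*
2. *If $Q^1$ is unrestricted, every law on $I\times I$ with equal marginal means is a long-run law of an ideal battery with $U=[-|I|,|I|]$.*

**Proof.** For the first claim, the proof of Proposition 3.4 applies with
$$Y=P+K(\alpha-Q^1)+L'(\alpha)=p_0+(p_1+K\rho)X+\big[K(1-\rho)\alpha+L'(\alpha)\big].$$
The bracket has the sign of $\alpha$, so we conclude as for Theorem 3.2.

For the second claim, run Steps 2–4 of Section 3.2 with $q^+(z,\cdot)=\nu$ and $q^-(z,\cdot)=\mu$. Take $g=0$, $Q^1=\alpha+P/K$ and $Q^0=-D-Q^1$. Then $\alpha$ minimizes the running cost pointwise, so it is optimal. ∎

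This parallels the contrast between the in-phase and out-of-phase groups simulated in [1].

### 5.3 Decentralized against centralized management

The price of anarchy is the ratio of $J^C$ at equilibrium to the infimum of $J^C$.

**Theorem 5.3.** *Suppose that $p(0)=0$, that the slopes of $p$ lie in $[1,M]$, that the fleet is lossless and that all $g^\gamma\ge0$. Then the price of anarchy is at most $2\sqrt M$, on every horizon.*

*For each $M\ge16$, there are such a rule, convex and with two slopes, and an ideal battery, for which the equilibrium cost is asymptotically at least $\sqrt M/24$ times the cost of leaving the battery idle. In particular, the worst price of anarchy is at least $\sqrt M/24$.*

**Proof.** We have $V(x)\ge x^2/2$ and $V(x)\ge p(x)^2/(2M)$. Taking the geometric mean gives
$$V(x)\le xp(x)\le2\sqrt M\,V(x).$$
So $\Phi\le J^C\le2\sqrt M\,\Phi$, and the upper bound follows from Proposition 2.3.

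For the lower bound, put $n=\sqrt M$, $I=[0,5]$ and $p(x)=x+(n^2-1)(x-3)_+$. Let $m$ have the following four atoms, where $t\in(0,1)$ is fixed by energy balance.

| $(d,x)$ | mass | price $p(x)$ | energy bought |
|---|---|---|---|
| $(0,1)$ | $1/4$ | $1$ | $1/4$ |
| $(2+t,2)$ | $1/2-1/n^2$ | $2$ | $-(1/4+1/(4n)-1/n^2)$ |
| $(3,3+1/n)$ | $1/4$ | $3+n$ | $1/(4n)$ |
| $(5,4)$ | $1/n^2$ | $3+n^2$ | $-1/n^2$ |

The second integral in (3.2) is nonpositive for $k\ge3+n$. For $2\le k\le3+n$, it is at most
$$\frac{n+1}{4n}-\Big(1-\frac1n\Big)<0.$$
It is nondecreasing in $k$ for $k\le2$, so it is nonpositive there too.

The third integral vanishes for $k\le1$. It is nondecreasing outside $[2,3+n]$ and affine on that interval. Its values at the two endpoints are
$$\frac14\quad\text{and}\quad\frac14-\frac{(n+1)(n-4)}{4n^2}>0.$$
Hence $m\in\mathcal M$.

The third atom alone gives $\int xp(x)dm\ge3n/4$. On the other hand,
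$$\int d\,p(d)\,dm\le\frac92+\frac94+11<18.$$
Realize $m$ as in Section 3.2. The terminal costs are nonnegative and bounded, so letting $T\to\infty$ gives the ratio $n/24$. ∎

In this example $xp(x)$ is convex, so with deterministic data lossless storage could not raise the long-run bill. With common noise, the batteries buy on the steep part of the supply curve in anticipation of a rare peak. They then release most of that energy on the flat part.

### 5.4 Conclusion

For bounded demand under a volumetric tariff, conditions (3.2) contain everything that can be said about the long-run load duration curves of lossless fleets without further information on the demand dynamics or the fleet. The reference throughout is the grid without storage. We have not characterized the effect of adding batteries to an existing fleet, the laws attainable by one prescribed heterogeneous fleet, or those attainable under prescribed demand dynamics.

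## References

[1] C. Alasseur, I. Ben Tahar and A. Matoussi, *An extended mean field game for storage in smart grids*, arXiv:1710.08991.

[2] J. Anunrojwong, S. Balseiro, O. Besbes and B. Xu, *Battery operations in electricity markets: strategic behavior and distortions*, arXiv:2406.18685.

[3] D. Biggar and M. R. Hesamzadeh, *The theory of storage in a power system with stochastic demand*, Energy Economics 153 (2026), 109078.

[4] J. Cruise, L. Flatley and S. Zachary, *Impact of storage competition on energy markets*, arXiv:1606.05361.

[5] A. Deaton and G. Laroque, *On the behaviour of commodity prices*, Rev. Econ. Stud. 59 (1992).

[6] M. Friedman, *Essays in Positive Economics*, University of Chicago Press, 1953.

[7] O. Hart and D. Kreps, *Price destabilizing speculation*, J. Polit. Econ. 94 (1986).

[8] Z. Jiang, X. Nie and S. Skoulakis, *The welfare gap of strategic storage: universal bounds and price non-linearity*, arXiv:2602.19660.

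[9] A. Müller, M. Scarsini, I. Tsetlin and R. Winkler, *Between first- and second-order stochastic dominance*, Management Sci. 63 (2017).

[10] I. Pinelis, *Optimal tail comparison based on comparison of moments*, in High Dimensional Probability, Birkhäuser, 1998.

[11] T. Roughgarden and É. Tardos, *How bad is selfish routing?*, J. ACM 49 (2002).

[12] D. Shen, M. Ilic and J. Parsons, *Dynamic storage operation under uncertainty and the reliability externality: implications for capacity investments*, arXiv:2607.27021.

[13] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965).

[14] A. F. Veinott, *Least d-majorized network flows with inventory and statistical applications*, Management Sci. 17 (1971).
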